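# Using kernel smoothing to impute dates without local unbiasedness: a sharp small-ball threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feuerverger, Hall, Tilahun and Gervers proved that a date imputed by kernel smoothing over $r$ distances is consistent, assuming local unbiasedness, bounded local second moments and a doubling condition. We replace all three assumptions by a finite mean and a bound on small-ball probabilities. The distances are pseudometrics on a separable space, and the kernel is nonincreasing, continuous at the origin, and has at most stretched-exponential tails. Let $\pi_n$ be the probability of the ball of radius $2^{-n}$ about the undated text, and let $\gamma$ be the upper limit of $\log(1/\pi_n)/(n\log n)$. For almost every text with $\gamma<1$, the estimator converges in probability to the conditional mean date when the bandwidths tend to zero, with diverging effective sample size, through a set of lower logarithmic density at least $(1-\gamma)^r$. An empirical choice of bandwidth is consistent at almost every text where the lower limit is less than 1. Examples based on a weighted resemblance distance show that both the density and the threshold 1 are best possible.

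## 1. Introduction

An undated document can be assigned a date by averaging the dates of similar documents. Feuerverger et al. [7] do this with a product kernel built on $r$ distances; see also Tilahun et al. [20]. Theorem 5.1 of [7] gives convergence in probability, for compactly supported kernels, under three assumptions on the population. Mean dates in shrinking neighbourhoods must converge to the target, mean square dates must remain bounded there, and the probabilities of the neighbourhoods must satisfy a doubling condition. The first assumption, which we call local unbiasedness, is close to being the conclusion. We ask when it can be dropped.

In Euclidean space, with a single bandwidth, it holds almost everywhere, and distribution-free consistency follows (Devroye [6]; Greblicki et al. [9]). With unrelated bandwidths it can fail even for a uniform design (Saks [17]), and in Hilbert space it can fail for a Gaussian design and a bounded response (Preiss et al. [16]). Work in metric spaces therefore usually assumes a version of it, the Besicovitch condition (Abraham et al. [1]; Cérou and Guyader [5]; Forzani et al. [8]), or restricts the geometry or the weights (Aldaz [2]; Györfi et al. [10]). For several distances the closest recent result is that of Schafgans and Zinde-Walsh [18]. They obtain asymptotic normality, without doubling for certain kernels, but assume a Hölder continuous regression function. Estimators of a different kind, based on Voronoi partitions, are consistent in every separable metric space (Hanneke et al. [12]; Györfi and Weiss [11]). Our concern is the kernel estimator itself.

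We show that its behaviour changes when the ball of radius $2^{-n}$ has probability about $1/n!$. Suppose that this probability is at least $(n!)^{-\gamma+o(1)}$, where $\gamma<1$. This allows the dimension to be infinite. Then, at almost every such text and assuming only that dates have a finite mean, the estimator is consistent on a set of bandwidth vectors of lower logarithmic density at least $(1-\gamma)^r$, and a suitable bandwidth can be found from the data. The kernels allowed include $e^{-v}$, which is used in the data analysis of [7] but is not covered by the theorem there. The density cannot be increased, and some bandwidths must be excluded even when $\gamma=0$. When $\gamma=1$, all nonincreasing kernels and all bandwidths can fail together.

Section 2 describes the model. Section 3 defines the estimator and the bandwidth rule, and recovers the theorem of [7]. Section 4 gives the examples, and Section 5 the consistency theorems and their proofs.

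## 2. Distances and small-ball probabilities

Let $\mathcal X$ be a set of texts carrying pseudometrics $d_1,\dots,d_r$, such that $d=\max_\ell d_\ell$ is a separable metric. Resemblance distances (Broder [3]) are of this type, once texts at distance zero are identified. As in [7], we allow the population to be a continuum.

The data are independent copies $(X_j,T_j)$, $1\le j\le N$, of a pair $(X,T)$. The text $X$ has Borel distribution $\mu$, and its date satisfies $E|T|<\infty$. Discarding a null set, we take $\mathcal X$ to be the support of $\mu$. The target at $x$ is $m(x)=E(T\mid X=x)$, which is the true date whenever the text determines the date.

Operations on $r$-vectors are componentwise, and a scalar written in place of a vector denotes the vector with all components equal to it. Logarithms are natural unless indicated. Put
$$B(x,\delta)=\{y: d_\ell(x,y)\le\delta_\ell,\ 1\le \ell\le r\},\qquad \pi_x(\delta)=\mu\{B(x,\delta)\},$$
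and, with $n$ running through the integers,
$$\overline\gamma(x)=\limsup_{n\to\infty}\frac{-\log\pi_x(2^{-n})}{n\log n},\qquad \underline\gamma(x)=\liminf_{n\to\infty}\frac{-\log\pi_x(2^{-n})}{n\log n}.$$

The doubling condition of [7] says that $\pi_x(c\delta)/\pi_x(\delta)$ is bounded as $\delta\to0$, for each $c>1$. It gives $-\log\pi_x(2^{-n})=O(n)$, and hence $\overline\gamma(x)=0$. Appendix A shows that, for every $\mu$, we have $\overline\gamma=0$ almost everywhere if the upper box dimension is finite, and $\underline\gamma=0$ almost everywhere if the Hausdorff dimension is finite.

## 3. Smoothing and bandwidth choice

We assume that $K:[0,\infty)\to[0,1]$ is nonincreasing and that, for some $C_0,\alpha>0$,
$$K(0)=\lim_{v\downarrow0}K(v)=1,\qquad K(v)\le C_0\exp(-v^\alpha).\tag{3.1}$$
After normalisation this covers the kernels in the theorem of [7], as well as the uniform, exponential and Gaussian kernels.

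Write the bandwidth vector as $h=2^{-s}$, where $s\in\mathbb R^r$. The weights and the estimator are
$$a_s(x,y)=\prod_{\ell=1}^rK\{2^{s_\ell}d_\ell(x,y)\},\qquad \hat t_N(x,s)=\frac{\sum_{j\le N}T_j\,a_s(x,X_j)}{\sum_{j\le N}a_s(x,X_j)},$$
with $0/0=0$. Their population counterparts are
$$Z_x(s)=\int a_s(x,y)\,\mu(dy),\qquad A_sf(x)=Z_x(s)^{-1}\int a_s(x,y)f(y)\,\mu(dy).$$
Fix $b\le1$, an integer power of 2, with $K(b)\ge\frac12$. Then
$$Z_x(s)\ge2^{-r}\pi_x(b2^{-s})>0.\tag{3.2}$$

We consider deterministic sequences $s_N$ for which
$$\min_\ell s_{N\ell}\to\infty,\qquad NZ_x(s_N)\to\infty.\tag{3.3}$$
Call a Borel set $H\subseteq[0,\infty)^r$ *admissible at $x$* if $\hat t_N(x,s_N)\to m(x)$ in probability for every sequence in $H$ satisfying (3.3). Its *lower density* is $\liminf_n n^{-r}|H\cap[0,n]^r|$, where $|\cdot|$ is Lebesgue measure. In terms of $h$ this is a logarithmic density. Every set of positive lower density contains sequences satisfying (3.3).

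Sampling error is handled by truncation. Write $\hat t_N=S_1/S_0$, where $S_1$ and $S_0$ are the numerator and denominator divided by $NZ_x(s)$. For integers $k\ge1$ let $g_k(y)=E\{(|T|-k)_+\mid X=y\}$. Then
$$E|S_0-1|\le\{NZ_x(s)\}^{-1/2},\qquad E|S_1-A_sm(x)|\le k\{NZ_x(s)\}^{-1/2}+2A_sg_k(x).\tag{3.4}$$
To see this, clip $T$ at $\pm k$. Since $a_s^2\le a_s$, the clipped part of $S_1$ has variance at most $k^2/\{NZ_x(s)\}$, and the centred remainder has mean absolute value at most $2A_sg_k(x)$. The same variance bound, with $k=1$, applies to $S_0$.

We shall also use the representation
$$a_s(x,y)=\int_{(0,1)^r}I\big[K\{2^{s_\ell}d_\ell(x,y)\}>z_\ell\ \text{for all }\ell\big]\,dz.\tag{3.5}$$
For each $z$, the set of $y$ in the integrand is an increasing union of boxes $B(x,\delta)$ with positive sides. This already gives an elementary extension of the theorem of [7].

**Proposition 3.1.** *Fix $x$, and let $K$ be compactly supported. Assume that $E\{T\mid X\in B(x,\delta)\}\to t_0$ as $\delta\to0$, and that*
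$$\lim_{k\to\infty}\limsup_{\delta\to0}E\{(|T|-k)_+\mid X\in B(x,\delta)\}=0.$$
*Then $\hat t_N(x,s_N)\to t_0$ in probability for every sequence satisfying (3.3).*

Indeed, the boxes in (3.5) shrink uniformly in $z$. Hence $A_{s_N}m(x)\to t_0$ and $\lim_k\limsup_NA_{s_N}g_k(x)=0$, and (3.4) applies. This argument uses only the joint distribution of $T$ and the distances near $x$. Bounded local second moments imply the displayed condition. Doubling, together with the assumption $N\pi_x(h)\to\infty$ of [7], implies $NZ_x(s_N)\to\infty$ by (3.2). Thus the proposition contains the theorem of [7]. From now on no local condition on $T$ is imposed.

To choose a bandwidth empirically, put, for integers $n\ge3$,
$$c_n=1+1/\log n,\qquad \Lambda_n=n\exp(-\sqrt{\log n}).$$
Let $M=\lceil N^{1/2}\rceil$ and, for scalar $u$, define
$$\hat Z(u)=M^{-1}\sum_{j\le M}a_u(x,X_j),\qquad \hat R_n=\{u\in[0,n]:\hat Z(u-c_n)\le\Lambda_n\hat Z(u)\}.$$
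Thus $\hat R_n$ consists of the scales at which slightly more than doubling the bandwidth does not increase the total weight too much. Call an integer $n\in[3,M]$ *eligible* if
$$\hat Z(n)\ge\max(M^{-1/3},2e^{-n^2}),\qquad |\hat R_n|\ge n/\log n.$$
Let $\hat n$ be the largest eligible integer, and draw $\hat u$ uniformly from $\hat R_{\hat n}$, using independent randomisation. If no integer is eligible, take $\hat n=\hat u=0$. The estimator $\hat t_N(x,\hat u)$ uses the whole sample, with every bandwidth equal to $2^{-\hat u}$. The rule is designed for asymptotic purposes, and we make no claim about its performance in small samples.

## 4. Application to resemblance distance

### *4.1. A population of texts and fragments*

The following population shows what cannot be achieved. It places a moderately heavy point at the centre of many light ones, and repeats this at many scales. That device is familiar from counterexamples to differentiation; see the account of Preiss's example in [5], and the star example of Naor and Tao [15, Proposition 1.5]. Here the masses are tuned to the critical rate.

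Let $\mathcal I$ be a set of nonnegative integers, and put $\epsilon_k=1/\{(k+2)\log^2(k+2)\}$ for $k\ge0$. Define
$$\nu_{k+1}=\lceil2\log(k+3)/\epsilon_k\rceil\quad(k\in\mathcal I),\qquad \nu_{k+1}=2\quad(k\notin\mathcal I).$$
All these integers are at least 2. Let $p_0=1$ and $p_k=(\nu_1\cdots\nu_k)^{-1}$. For $k\in\mathcal I$ let $\beta_k=\epsilon_k\nu_{k+1}$, so that $\beta_k\ge2\log(k+3)>2$.

A text is a finite or infinite sequence whose $k$th word lies in $\{1,\dots,\nu_k\}$. We call finite texts *fragments*, and write $\mathcal L$ for the set of infinite texts. The shingles of $y$ are its finite initial segments $y|k$, including the empty one. Put $\rho_k=1/(2^k+1)$ for $k\ge-1$, and $\rho_\infty=0$. Give the empty shingle weight $\frac12$, and a shingle of length $k\ge1$ weight $\rho_{k-1}-\rho_k$. Let
$$d(x,y)=1-\frac{\text{weight of the shingles in both }x\text{ and }y}{\text{weight of the shingles in }x\text{ or }y}.$$
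This weighted resemblance distance is a metric (Marczewski and Steinhaus [14]), and the fragments form a countable dense set. Take $d_1=\dots=d_r=d$.

If $x\in\mathcal L$, and $y$ has length $l\le\infty$ and shares exactly $k$ initial words with $x$, then
$$d(x,y)=1-\frac{1-\rho_k}{1+\rho_k-\rho_l}\in[\rho_k,\rho_{k-1}].$$
The value is $\rho_k$ when $y=x|k$, and $\rho_{k-1}$ when $y\in\mathcal L$.

Let $\lambda$ be the uniform product distribution on $\mathcal L$, and $\lambda_k$ the uniform distribution on fragments of length $k$. Define
$$\mu=\theta\Big(\lambda+\sum_{k\in\mathcal I}\epsilon_k\lambda_k\Big),$$
where $\theta>0$ is the normalising constant. Put $T=1$ on $\mathcal L$ and $T=2$ on fragments. The infinite texts within distance $\rho_k$ of $x\in\mathcal L$ have total mass $\theta p_{k+1}$. For $k\in\mathcal I$, the single fragment $x|k$, at distance $\rho_k$, has the larger mass $\theta\beta_kp_{k+1}$.

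For $n\ge2$ we have $\rho_n\le2^{-n}<\rho_{n-1}$, and so $\theta p_{n+1}\le\pi_x(2^{-n})\le p_n$ on $\mathcal L$. Moreover,
$$-\log p_n=\#\{\mathcal I\cap[0,n)\}\log n+O(n\log\log n).$$
Consequently $\overline\gamma$ and $\underline\gamma$ are equal, on $\mathcal L$, to the upper and lower densities of $\mathcal I$. They vanish at the atoms.

### *4.2. Failure of the estimator*

**Theorem 4.1.** *For each $r\ge1$ and $\gamma\in[0,1]$, the set $\mathcal I$ can be chosen so that $\overline\gamma(x)=\gamma$, and the following holds, at every $x\in\mathcal L$.*

*(a) If $\gamma<1$ then, for every nonincreasing kernel satisfying (3.1), no admissible set has lower density greater than $(1-\gamma)^r$, and $[0,\infty)^r$ is not admissible.*

*(b) If $\gamma=1$ then $\underline\gamma(x)=1$ and, with probability tending to 1, we have $|\hat t_N(x,s)-m(x)|\ge\frac12$ simultaneously for all $s$ and all nonincreasing $K:[0,\infty)\to[0,\infty)$.*

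To prove (a), take large integers $n_i$ with $n_{i+1}/n_i\to\infty$. Put $k_i=\lceil(1-\gamma)n_i-3\sqrt{n_i}\rceil$, and let $\mathcal I$ consist of the integers in $\bigcup_i[k_i,n_i]$. Its upper density is $\gamma$. The sets
$$E_i=\{s:\ \min_\ell s_\ell\ge\sqrt{n_i},\quad k_i+\sqrt{n_i}\le\max_\ell s_\ell\le n_i-\sqrt{n_i}\}$$
are nonempty for large $i$, and $n_i^{-r}|E_i|\to1-(1-\gamma)^r$.

For $s\in E_i$ put $\chi_k=\prod_\ell K(2^{s_\ell}\rho_k)$. Then $\chi_{n_i}\ge K(2^{-\sqrt{n_i}})^r\to1$. The fragments contribute at least $\theta V$ to $Z_x(s)$, where, for large $i$ and a constant $C$,
$$V=\sum_{k_i\le k\le n_i}\chi_k\beta_kp_{k+1}\ge\tfrac12\beta_{n_i}p_{n_i+1}\ge\exp(-Cn_i\log n_i).$$
The infinite texts contribute at most $\theta\sum_{k\ge-1}\chi_kp_{k+1}$. The parts of this sum with $k<k_i$, with $k_i\le k\le n_i$ and with $k>n_i$ are bounded respectively by
$$2K(2^{\sqrt{n_i}}),\qquad V/\{2\log(k_i+3)\},\qquad p_{n_i+1}.$$
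Each is $o(V)$, the first by (3.1). Hence $A_sm(x)\to2$ uniformly over $s\in E_i$.

If $H$ is the whole orthant, or has lower density greater than $(1-\gamma)^r$, then it contains a point $s^{(i)}\in E_i$ for all large $i$. Let $i(N)\to\infty$ so slowly that $s_N=s^{(i(N))}$ satisfies (3.3). By (3.4), $\hat t_N(x,s_N)\to2$ in probability, whereas $m(x)=1$. This proves (a).

For (b), let $\mathcal I$ contain every $k\ge0$. Let $Y_k$ count the sample texts equal to $x|k$, and $Y_k'$ the infinite sample texts within distance $\rho_k$ of $x$. Their means are $\beta_kz_k$ and $z_k$, where $z_k=N\theta p_{k+1}$. The difference $Y_k-Y'_k$ has mean at least $\beta_kz_k/2$ and variance at most $2\beta_kz_k$. Therefore
$$P(Y_k<Y_k')\le8/(\beta_kz_k).$$
Let $k^*$ be the first $k$ with $z_k\le\beta_k^{-1/2}$. It is finite, and diverges with $N$. Since $\beta_kz_k=N\theta\epsilon_kp_k$ at least halves at each step, and $Y'_k$ is nonincreasing in $k$,
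$$P(Y_k<Y_k'\text{ for some }k\ge0)\le\sum_{k<k^*}\frac8{\beta_kz_k}+P(Y'_{k^*}>0)\le16\beta_{k^*-1}^{-1/2}+\beta_{k^*}^{-1/2}\to0.$$
Also $\theta<\frac12$, because $\epsilon_0>1$. So, with probability tending to 1, we have $Y_k\ge Y_k'$ for all $k\ge0$, fragments form a majority of the sample, and no sample text equals $x$.

On this event, every open or closed ball about $x$ contains at least as many sample fragments as infinite sample texts. For if its farthest infinite sample text is at distance $\rho_k$, with $k\ge0$, then it contains $Y_k'$ infinite texts and at least $Y_k$ fragments. If that distance is $\rho_{-1}$, it contains the whole sample. Any nonincreasing weight function is a mixture of indicators of such balls. Hence $\hat t_N\ge\frac32$, unless all weights vanish, in which case $\hat t_N=0$. This proves (b).

## 5. Consistency of kernel imputation

### *5.1. Main results*

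Our standing assumptions are that the $d_\ell$ are pseudometrics whose maximum is a separable metric, that the data are independent copies of $(X,T)$ with $E|T|<\infty$, and that $K$ is nonincreasing and satisfies (3.1). We refer to them together as conditions A.

**Theorem 5.1.** *Assume A.*

*(a) For $\mu$-almost every $x$ with $\overline\gamma(x)<1$, there is a set, admissible at $x$, whose lower density is at least $\{1-\overline\gamma(x)\}^r$.*

*(b) If $\overline\gamma=0$ almost everywhere, there is a single set $H$ of density 1 with the following property. For $X$ independent of the sample, $\hat t_N(X,s_N)-m(X)\to0$ in probability whenever $s_N\in H$, $\min_\ell s_{N\ell}\to\infty$ and $NZ_X(s_N)\to\infty$ in probability.*

These sets depend on the distribution of $(X,T)$. The rule of Section 3 requires no knowledge of that distribution.

**Theorem 5.2.** *Assume A. For $\mu$-almost every $x$ with $\underline\gamma(x)<1$, we have $\hat t_N(x,\hat u)\to m(x)$ in probability.*

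By Theorem 4.1(a), the density in Theorem 5.1(a) is best possible for every $r$, every $\gamma<1$ and every kernel allowed. By Theorem 4.1(b), the condition $\underline\gamma<1$ cannot be relaxed to $\underline\gamma\le1$ for any method of choosing the bandwidths and a nonincreasing kernel.

Two special cases follow from Appendix A. In every separable space of finite Hausdorff dimension, $\hat t_N(x,\hat u)$ is consistent almost everywhere for every distribution with $E|T|<\infty$. In $\mathbb R^r$, with the coordinate distances and an arbitrary design, almost every point has an admissible set of density 1, with no condition on the ratios of the bandwidths.

To derive the theorems we identify a class of regular bandwidths, and show that it is large and that nearly all its members have small bias. Define
$$R_n(x)=\{s\in[0,n]^r:\ Z_x(s)\ge e^{-n^2},\ \ Z_x(s-c_n)\le2\Lambda_nZ_x(s)\}.$$
These sets increase with $n\ge3$. We treat two cases together. In the *cube case*, $\sigma_n$ is the uniform probability measure on $[0,n]^r$. In the *diagonal case*, it is the uniform probability measure on the main diagonal of that cube.

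If $F:\mathbb R\to[0,Q]$ is nondecreasing and $t,t'\ge0$, then
$$\int\{F(u+t)-F(u-t')\}\,du\le(t+t')Q.\tag{5.1}$$
Write $s=v+u$, with $v_1=0$ and $u$ scalar, so that $ds=dv\,du$. Only lines with $|v_\ell|\le n$ for all $\ell$ meet the cube. So in both cases, if $F:\mathbb R^r\to[0,Q]$ is nondecreasing in each component,
$$\int\{F(s+t)-F(s-t')\}\,\sigma_n(ds)\le2^r(t+t')Q/n.\tag{5.2}$$

**Lemma 5.3.** *Let $0<\gamma<\kappa<1$. For all sufficiently large $n$, if $-\log Z_x(n)\le\gamma n\log n$, then*
$$R_n'(x)=\{s\in[0,n]^r:Z_x(s-c_n)\le\tfrac12\Lambda_nZ_x(s)\}$$
*is contained in $R_n(x)$. Its $\sigma_n$-measure is at least $(1-\kappa)^r$ in the cube case, and at least $1-\kappa$ in the diagonal case.*

The inclusion holds because $Z_x(s)\ge Z_x(n)\ge e^{-n^2}$. Apply (5.1) to $\min(-\log Z_x,\gamma n\log n)$ along a line $s=v+u$. By Markov's inequality, the values of $u$ for which $s\in[0,n]^r\setminus R'_n(x)$ have measure at most
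$$c_n\gamma n\log n/\log(\Lambda_n/2)\le\kappa n.$$
This settles the diagonal case. A line that meets $[0,n]^r$ in a $u$-interval of length $l$ meets $[0,(1-\kappa)n]^r$ in one of length $(l-\kappa n)_+$. It therefore meets $R'_n(x)$ in at least as large a set as it meets the smaller cube. Integration over $v$ completes the proof.

### *5.2. Bias at regular bandwidths*

The next lemma is the main step. It places no restriction on $\mu$.

**Lemma 5.4.** *Let $f\in L^1(\mu)$. For almost every $x$ and all $\eta>0$,*
$$\sigma_n\{s\in R_n(x):|A_sf(x)-f(x)|>\eta\}$$
*is $o(1)$ in the cube case, and $o(1/\log n)$ in the diagonal case.*

We compare $A_sf$ with averages over two random partitions, one finer and one coarser than the bandwidth. The partitions are of the type introduced by Calinescu et al. [4]. Their use, together with very small enlargements of balls, to compare ball averages with martingales is due to Naor and Tao [15], who prove maximal inequalities under a uniform microdoubling assumption. In place of that assumption we use an energy-increment argument. The two partitions are $O(\log n)$ scales apart, so a bounded energy increases between them by $O(n^{-1}\log n)$ on average. This is small enough to absorb the factor $\Lambda_n$.

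*Reductions.* It suffices to treat $f\ge0$, a fixed $\eta$, and the event $A_sf(x)>f(x)+4\eta$. For we may then apply the result to $|f-\zeta|$, for all rational $\zeta$ and $\eta$, and use
$$|A_sf(x)-f(x)|\le A_s|f-\zeta|(x)+|f(x)-\zeta|.$$
It also suffices to take $n=2^i$, since $R_n(x)$ increases with $n$ and $\sigma_{n'}\le2^r\sigma_n$ for $n/2<n'\le n$.

Below, $n=2^i$ is large, $C$ denotes constants depending only on $K$ and $r$, and
$$L=n^{3/\alpha},\qquad w=\log_2(Ln^3),\qquad \tau=n^{-2},\qquad s'=s-\tau.$$

*The partitions.* Let $\xi_1,\xi_2,\dots$ have distribution $\mu$, and let $U$ be uniform on $[1,2]$, all independently. Almost surely the $\xi_k$ are dense, so that
$$\iota_{\ell j}(y)=\min\{k:d_\ell(y,\xi_k)\le U2^{-j}\}$$
is finite for all $y$, all $\ell$ and all integers $j\ge0$. For $u\in\mathbb R^r$, let $\mathcal P_u$ be the countable Borel partition generated by the functions $\iota_{\ell j}$ with $0\le j\le u_\ell$. It becomes finer as $u$ increases. If $u_\ell\ge0$, its cells have $d_\ell$-diameter at most $8\cdot2^{-u_\ell}$.

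Let $f_u$ be the average of $f$ over the cells of $\mathcal P_u$, with value zero on null cells. The partitions with scalar integer index $k$ generate the Borel $\sigma$-field. Hence $f_k\to f$ almost everywhere, by martingale convergence. Write $f^+=f_{s+w}$ and $f^-=f_{s-w}$.

For $v,v'\ge0$ define
$$D(v,v')=e^{-v}-e^{-v'}+e^{-v'}(v-v')=e^{-v'}\phi(v-v'),\qquad\phi(z)=e^{-z}-1+z\ge0.$$
Since $\phi(z)/|z|$ is bounded away from zero on $|z|\ge\eta$,
$$|v-v'|\le\eta+C_\eta e^{v'}D(v,v')\tag{5.3}$$
for a constant $C_\eta$. Put $J(u)=\int e^{-f_u}d\mu\in[0,1]$. If $u'\le u$, the linear term in $D$ integrates to zero on each cell of $\mathcal P_{u'}$, and so
$$\int D(f_u,f_{u'})\,d\mu=J(u)-J(u').\tag{5.4}$$
In particular, $J$ is nondecreasing.

Call a family of subsets of $R_n(x)$ *negligible* if its $\sigma_n$-measure is $o(1/\log n)$ for almost every $x$ and almost every realisation of the partitions. A sufficient condition is that the mean of this measure, over $x$ and the partitions, be summable along $n=2^i$ after multiplication by $\log n$.

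*Step 1: passing to the finer partition.* Let $y$ and $y'$ lie in one cell of $\mathcal P_{s+w}$. The numbers $v=2^{s_\ell}d_\ell(x,y)$ and $v'=2^{s_\ell}d_\ell(x,y')$ differ by at most $8n^{-3}$. If $v'\ge16/n$ then $v\ge2^{-\tau}v'$, because $1-2^{-\tau}\ge\tau/2$. Otherwise $K(2^{-\tau}v')\ge K(16/n)$. In either event $K(v)\le K(2^{-\tau}v')/K(16/n)$, and hence
$$a_s(x,y)\le K(16/n)^{-r}a_{s'}(x,y').$$
Multiply by $f(y)$, integrate over $y$ in the cell, average over $y'$ in the cell, and sum over cells. This gives
$$A_sf(x)\le K(16/n)^{-r}\,\frac{Z_x(s')}{Z_x(s)}\,A_{s'}f^+(x).$$
By (5.2), applied to $\min(-\log Z_x,n^2)$,
$$\int_{R_n(x)}\log\{Z_x(s')/Z_x(s)\}\,\sigma_n(ds)\le2^r/n.$$
The integrand is nonnegative, so it is at most $n^{-1/2}$ outside a negligible set. Since $K(16/n)\to1$, we have, uniformly on the rest of $R_n(x)$,
$$A_sf(x)\le\{1+o(1)\}A_{s'}f^+(x).\tag{5.5}$$

*Step 2: the coarser partition rarely cuts the window.* Put $B_s(x)=B(x,L2^{-s'})$. Outside this box, $a_{s'}(x,\cdot)\le K(L)\le C_0e^{-n^3}$. If $s\in R_n(x)$ then $Z_x(s')\ge e^{-n^2}$, and therefore $\mu\{B_s(x)\}\ge e^{-2n^2}$.

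Fix such a pair $(x,s)$, an index $\ell$, and an integer $0\le j\le s_\ell-w$. Write
$$\rho=2^{-j},\qquad t=L2^{-s'_\ell},\qquad p(v)=\mu\{y:d_\ell(x,y)\le v\}.$$
Then $t\le2n^{-3}\rho\le\rho/2$, so $p(v)\ge e^{-2n^2}$ for $v\ge\rho-t$.

Consider the first $\xi_k$ within $d_\ell$-distance $U\rho+t$ of $x$. If it lies within distance $U\rho-t$, then $\iota_{\ell j}=k$ throughout $B_s(x)$. The probability that $\iota_{\ell j}$ is not constant on $B_s(x)$ is thus at most
$$E\Big\{1-\frac{p(U\rho-t)}{p(U\rho+t)}\Big\}\le E\log\frac{p(U\rho+t)}{p(U\rho-t)}\le\frac{4n^2t}{\rho},$$
by (5.1). Summing the geometric series in $j$, and then over $\ell$, gives at most $16r/n$. Hence, outside a negligible set of $s$, the function $f^-$ is constant on $B_s(x)$.

When it is constant, (5.3) yields
$$A_{s'}f^+(x)\le f^-(x)+\eta+C_\eta e^{f^-(x)}W_s(x)+C_0e^{n^2-n^3}\int f\,d\mu,\tag{5.6}$$
where
$$W_s(x)=Z_x(s')^{-1}\int_{B_s(x)}a_{s'}(x,y)\,D\{f^+(y),f^-(y)\}\,\mu(dy).$$

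*Step 3: bounding $W_s$.* We claim that for all $y$ and $s$,
$$\int_{B_s(y)}\frac{a_{s'}(x,y)}{Z_x(s-c_n)}\,\mu(dx)\le C(\log n)^{2r}.\tag{5.7}$$
This plays the part of the domination condition of Stone [19].

Put $q=2^{c_n-1-\tau}$, so that the bandwidths at $s-c_n$ are $2q$ times those at $s'$. As $\log q$ is of exact order $1/\log n$, we can cover $[0,L]$ by $O(\log^2n)$ intervals. These are $[0,b]$, numbered 0, and $(bq^{k-1},bq^k]$, numbered $k\ge1$. For a vector $k$, let $G_k$ be the set of $x$ such that $2^{s'_\ell}d_\ell(x,y)$ lies in interval number $k_\ell$ for each $\ell$.

If $x,z\in G_k$, the triangle inequality gives $2^{s'_\ell}d_\ell(x,z)\le2bq^{k_\ell}$. Therefore
$$a_{s-c_n}(x,z)\ge\prod_\ell K(bq^{k_\ell-1})\ge2^{-r}a_{s'}(x,y),$$
where $K(b)\ge\frac12$ is used for the indices with $k_\ell=0$. It follows that $Z_x(s-c_n)\ge2^{-r}a_{s'}(x,y)\mu(G_k)$ on $G_k$. Each $G_k$ thus contributes at most $2^r$ to the integral, which proves (5.7).

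For $s\in R_n(x)$ we have $Z_x(s')\ge Z_x(s)\ge Z_x(s-c_n)/(2\Lambda_n)$. Also $y\in B_s(x)$ if and only if $x\in B_s(y)$. Fubini's theorem, followed by (5.7), (5.4) and (5.2), gives
$$\begin{aligned}\int\!\!\int_{R_n(x)}W_s(x)\,\sigma_n(ds)\,\mu(dx)&\le C\Lambda_n(\log n)^{2r}\int\{J(s+w)-J(s-w)\}\,\sigma_n(ds)\\&\le C(\log n)^{2r+1}\exp(-\sqrt{\log n}).\end{aligned}$$
This bound remains summable along $n=2^i$ after multiplication by $\log^2n$. By Markov's inequality, $W_s(x)\le1/\log n$ outside a negligible set.

*Step 4: convergence of the coarser averages.* We show that, for almost every $x$, the set
$$\{s:f^-(x)>f(x)+2\eta\}\tag{5.8}$$
has $\sigma_n$-measure of the order stated in the lemma. In the diagonal case, martingale convergence confines it to scalars $s\le w+O(1)$, so its measure is $O(n^{-1}\log n)$.

In the cube case the partitions are not linearly ordered, and we place them between two diagonal ones. Fix an integer $k\ge1$, and put $f^*=f_{2^{i-k}}$ for $i>k$. If $n$ is large and $s\in[2^{1-k}n,n]^r$, then $2^{i-k}\le s-w\le2^i$. By (5.4),
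$$\int D(f^-,f^*)\,d\mu\le J(2^i)-J(2^{i-k}).$$
The sum of the right side over $i$ is at most $k$. Hence, for almost every $x$,
$$\int_{[2^{1-k}n,n]^r}D\{f^-(x),f^*(x)\}\,\sigma_n(ds)\to0.$$
Since $f^*(x)\to f(x)$, it follows from (5.3) and Markov's inequality that the measure of (5.8) has upper limit at most $r2^{1-k}$. Now let $k\to\infty$.

Combining (5.5), (5.6) and Steps 3 and 4, we obtain $A_sf(x)\le f(x)+3\eta+o(1)$ uniformly on $R_n(x)$, apart from a set of the required measure. This conclusion does not involve the partitions. By Fubini's theorem we may fix one realisation for which the argument holds at almost every $x$, and Lemma 5.4 is proved.

### *5.3. Derivation of the theorems*

Put $g_0=m$, recall the functions $g_k$ of Section 3, and define
$$e_x(s)=\sum_{k\ge0}2^{-k}\min\{1,|A_sg_k(x)-g_k(x)|\}.$$
Every $g_k$ is integrable, and $g_k\to0$ almost everywhere. By Lemma 5.4, for almost every $x$ and all $\eta>0$,
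$$\sigma_n\{s\in R_n(x):e_x(s)>\eta\}=\begin{cases}o(1)&\text{in the cube case},\\ o(1/\log n)&\text{in the diagonal case}.\end{cases}\tag{5.9}$$
Fix $x$ at which (5.9) holds and $g_k(x)\to0$. Choosing $k$ large in (3.4), we see that
$$E|S_0-1|+E|S_1-m(x)|\to0\quad\text{as }e_x(s)\to0\text{ and }NZ_x(s)\to\infty.\tag{5.10}$$
Note also that, by (3.2), the upper and lower limits of $-\log Z_x(n)/(n\log n)$ are at most $\overline\gamma(x)$ and $\underline\gamma(x)$ respectively.

For Theorem 5.1(a), put $\omega=\{1-\overline\gamma(x)\}^r$. Lemma 5.3 and (5.9) show that each of the sets $H_i=\{s\ge0:e_x(s)\le1/i\}$ has lower density at least $\omega$. Choose strictly increasing integers $n_i$ such that $\sigma_n(H_i)\ge\omega-1/i$ for all $n\ge n_i$, and let
$$H=\bigcup_{i\ge1}\big(H_i\cap[0,n_{i+1}]^r\big).$$
If $n_i\le n\le n_{i+1}$ then $H\supseteq H_i\cap[0,n]^r$, so $H$ has lower density at least $\omega$. If $s\in H$ and $\max_\ell s_\ell>n_i$, then $e_x(s)\le1/i$. By (5.10), $H$ is admissible.

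Under the assumption of part (b), the same reasoning gives $\int e_x\,d\sigma_n\to0$ almost everywhere. Put $\bar e(s)=\int e_x(s)\,\mu(dx)$. Then $\int\bar e\,d\sigma_n\to0$ by bounded convergence, and the construction above, applied to $\bar e$, produces a set $H$ of density 1. For $s_N$ as in (b), $e_X(s_N)\to0$ in probability. Every subsequence therefore has a further subsequence along which $e_x(s_N)\to0$ and $NZ_x(s_N)\to\infty$ for almost every $x$. Part (b) follows from (5.10) and bounded convergence of the conditional error probabilities.

Finally we derive Theorem 5.2. For any distribution on $\mathbb R^r$, the empirical distribution function of $M$ independent observations is uniformly within $O_P(M^{-1/2})$ of the true one (Kiefer and Wolfowitz [13]). Apply this to the vectors of distances from $x$, and use (3.5). We find that
$$\sup_u|\hat Z(u)-Z_x(u)|\le\tfrac1{10}M^{-1/3}$$
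with probability tending to 1. On this event, if $\hat Z(n)\ge\max(M^{-1/3},2e^{-n^2})$ then $0.9\le Z_x(u)/\hat Z(u)\le1.1$ for all $u\le n$. Consequently, on the diagonal,
$$R_n'(x)\subseteq\hat R_n\subseteq R_n(x).\tag{5.11}$$

Take $\underline\gamma(x)<\gamma<\kappa<1$. There are arbitrarily large $n$ for which Lemma 5.3 applies, $Z_x(n)>2e^{-n^2}$ and $1-\kappa\ge1/\log n$. By (5.11), each such $n$ is eligible with probability tending to 1. Hence $\hat n\to\infty$ in probability.

On the same event, and when $\hat n\ge3$, the second inclusion in (5.11) and the bound $|\hat R_{\hat n}|\ge\hat n/\log\hat n$ give
$$P\{e_x(\hat u)>\eta\mid X_1,\dots,X_M\}\le(\log\hat n)\,\sigma_{\hat n}\{s\in R_{\hat n}(x):e_x(s)>\eta\},$$
with $\sigma_{\hat n}$ the diagonal measure. By (5.9), $e_x(\hat u)\to0$ in probability. Moreover $Z_x(\hat u)\ge0.9M^{-1/3}$ with probability tending to 1, so that $NZ_x(\hat u)/M\to\infty$ in probability.

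The last $N-M$ observations are independent of $\hat u$. Applying (5.10) conditionally on $\hat u$, and noting that $(N-M)/N\to1$, we see that their contributions to $S_0$ and $S_1$ converge in probability to 1 and $m(x)$. The first $M$ observations contribute, in absolute value, at most
$$\{NZ_x(\hat u)\}^{-1}\sum_{j\le M}(1+|T_j|)=o_P(1).$$
Therefore $\hat t_N(x,\hat u)\to m(x)$ in probability, which completes the proof.

## Appendix A: Bounds that hold for every distribution

Suppose that a Borel set $G$ can be covered by $\mathcal N_n$ closed sets of $d$-diameter at most $2^{-n}$. If one of these contains a point $x$ with $\pi_x(2^{-n})\le n^{-2}/\mathcal N_n$, then its measure is at most $n^{-2}/\mathcal N_n$. Such points of $G$ therefore have total measure at most $n^{-2}$. By the Borel–Cantelli lemma, almost everywhere on $G$,
$$\overline\gamma\le\limsup_n\frac{\log\mathcal N_n}{n\log n},\qquad\underline\gamma\le\liminf_n\frac{\log\mathcal N_n}{n\log n}.$$
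In particular, $\overline\gamma=0$ almost everywhere on any countable union of sets of finite upper box dimension, such as $\mathbb R^r$.

Next suppose that $\mathcal X$ has Hausdorff dimension less than $p<\infty$. Let $G$ be the set of $x$ such that $\pi_x(2^{-n})\le2^{-pn}$ for all $n\ge n_0$. Any set of sufficiently small diameter $\delta$ that meets $G$ lies in a ball of measure at most $(2\delta)^p$. Since $G$ has zero $p$-dimensional Hausdorff measure, $\mu(G)=0$. Taking the union over $n_0$, we see that almost every $x$ satisfies $\pi_x(2^{-n})>2^{-pn}$ infinitely often, and so $\underline\gamma(x)=0$.
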